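# How many log-cumulants are needed? Minimax rates for generalized gamma models in supervised SAR image classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized gamma distribution (GΓD) is commonly fitted to synthetic aperture radar (SAR) amplitudes by the method of log-cumulants (MoLC), which Krylov and Zerubia showed to be consistent. In this paper we determine how far that guarantee can be improved. For $N$ independent unquantized amplitudes and every $p\ge3$, we find, up to constant factors, the minimax total variation risk of estimators that use only the first $p$ sample log-cumulants. Over the whole GΓD family, where the shape may be arbitrarily small, this risk has order $N^{-1/4}$ for every fixed $p$. The full-sample rate $N^{-1/2}$ is attained if and only if $p$ is at least of order $N^{1/6}\sqrt{\ln N}$. We also obtain the dependence on a lower bound for the shape. For mixtures of at most $K$ components, with $K\ge2$ fixed and unrestricted powers and scales, the risk has order $N^{-1/2}+(1-p/N)_+$. Uniform consistency then requires $N-o(N)$ log-cumulants of the unlabelled sample. The same rates hold for the excess error of pixelwise supervised classification with two equiprobable classes.

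**Keywords:** *Generalized gamma distribution, method of log-cumulants, minimax lower bound, finite mixtures, synthetic aperture radar, supervised classification.*

## 1. INTRODUCTION

Supervised classification of SAR images starts from an estimate of the amplitude probability density function (pdf) of each class. The GΓD is a popular model for this purpose, since it contains the gamma, Nakagami and Weibull laws. Its parameters are often obtained by MoLC [2, 3], which reduces the training pixels to three cumulants of the log-amplitude. For the GΓD this idea goes back to Stacy and Mihram [4].

Krylov and Zerubia [1] built a classifier on GΓD mixtures, and supported it by showing that the mixtures are identifiable and that MoLC is consistent. Krylov et al. [5] later gave conditions for the strong consistency and the applicability of MoLC. Abbaszadehpeivasti and Frenk [6] characterized the solvability of the log-moment equations, and Li et al. [7] developed a likelihood-based alternative for mixtures. These results concern particular estimators. They do not bound the loss caused by the reduction to log-cumulants itself. For comparison, a fixed number of moments gives the minimax rate for the mixing measure of a finite Gaussian location mixture with bounded means [8]. Recovery of Gaussian location mixtures from exact moments is studied in [9].

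In this paper we measure this loss for any number $p\ge3$ of log-cumulants, with matching upper and lower bounds. We know of no earlier minimax bound for log-cumulant estimators, even for $p=3$. The main step is a total variation estimate for the joint law of polynomially many sample moments. It uses splitting and integration by parts, in the manner of Bally and Caramellino [10], with a smoothing density chosen to give the correct dependence on $p$.

Section 2 states the results and describes an optimal estimator. Section 3 treats classification, Section 4 compares the resulting rates, and Section 5 concludes. The proofs of the two theorems are given in Appendices A–D.

## 2. LOG-CUMULANT ESTIMATION OF GΓD AND ITS MIXTURES

The GΓD with power $\nu>0$, shape $\kappa>0$ and scale $\sigma>0$ has pdf

$$\mathcal G(r|\nu,\kappa,\sigma)=\frac{\nu}{\sigma\Gamma(\kappa)}\Big(\frac r\sigma\Big)^{\kappa\nu-1}\exp\Big[-\Big(\frac r\sigma\Big)^\nu\Big],\qquad r>0.\tag{1}$$

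For $\kappa_0\in[0,1]$, let $\mathcal M_K(\kappa_0)$ be the set of mixtures of at most $K$ such pdfs, all with $\kappa\ge\kappa_0$. Thus $\kappa_0=0$ imposes no restriction, and gives the model of [1]. We write $d(f,g)=\frac12\int|f-g|$ for the total variation distance.

Let $r_1,\dots,r_N$ be independent with pdf $f$. The sample log-cumulants are the cumulants of the empirical distribution of the $\ln r_i$. We pass to the variable $y=-\ln r$, which leaves $d$ unchanged. The first $p$ sample log-cumulants are then equivalent to the power sums

$$S_p=\Big(\sum_i y_i,\ \sum_i y_i^2,\ \dots,\ \sum_i y_i^p\Big).$$

A *$p$-estimator* is any pdf-valued function of $S_p$, possibly randomized. Its values need not belong to the model. The exact and the approximate MoLC estimators of [1] both depend only on $S_3$. Define

$$R_K(N,p,\kappa_0)=\inf_{p\text{-estimators }\hat f}\ \sup_{f\in\mathcal M_K(\kappa_0)}\mathbb E\,d(\hat f,f),\tag{2}$$

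$$w=\frac{\min(p,\ln N)}{p^2},\qquad \varepsilon=N^{-1/4}w^{3/4}.\tag{3}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

**Theorem 1.** For all $N\ge3$, $p\ge3$ and $\kappa_0\in[0,1]$,

$$R_1(N,p,\kappa_0)\asymp\frac1{\sqrt N}+\frac{\varepsilon^2}{\varepsilon+\kappa_0}.$$

The upper bound is attained by an estimator that does not depend on $\kappa_0$.

The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Theorem 2.** For every $K\ge2$ there is a constant $C_K$ such that, for all $N\ge3$, $p\ge3$ and $\kappa_0\in[0,1]$,

$$c\Big[\frac1{\sqrt N}+\Big(1-\frac pN\Big)_+\Big]\le R_K(N,p,\kappa_0)\le C_K\Big[\frac1{\sqrt N}+\Big(1-\frac pN\Big)_+\Big].$$

The proof is in Appendix D.

Both lower bounds use Le Cam's two-point method [11]. Call $f,f^*\in\mathcal M_K(\kappa_0)$ a *hard pair* if the two corresponding laws of $S_p$ are at distance at most $1/4$. By the triangle inequality, the risks of any $p$-estimator at $f$ and $f^*$ sum to at least $\frac34d(f,f^*)$. We shall construct hard pairs whose distance has the stated order.

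The main example is the following. For $\nu=1/\kappa$ and $\sigma=1/\Gamma(1+\kappa)$, the variable $y$ has pdf

$$f_\kappa(y)=\exp\big(-y-B_\kappa e^{-y/\kappa}\big),\qquad B_\kappa=\Gamma(1+\kappa)^{1/\kappa}.\tag{4}$$

Every other GΓD of shape $\kappa$ gives a shifted and rescaled copy of $f_\kappa$. For small $\kappa$, this is an exponential pdf whose edge at $0$ is blurred over a width of order $\kappa$.

This explains the rate informally. The blur changes the pdf by order $\kappa$, but changes each moment only by order $\kappa^2$. On the range of the sample, polynomials of degree $p$ resolve the edge down to width $w$. A polynomial feature of that width and of unit slope has signal $\kappa^2$ and noise $w^{3/2}N^{-1/2}=\varepsilon^2$.

We now describe the estimator of Theorem 1. With $\Psi(j,\cdot)$ the polygamma functions, the mean, variance and skewness of $f_\kappa$ are

$$\begin{gathered}m_\kappa=1+\ln\Gamma(1+\kappa)-\kappa\Psi(0,1+\kappa),\qquad s_\kappa^2=1+\kappa^2\Psi(1,1+\kappa),\\ \gamma(\kappa)=-\Psi(2,\kappa)/\Psi(1,\kappa)^{3/2}.\end{gathered}\tag{5}$$

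Let $z_\kappa(x)=s_\kappa f_\kappa(m_\kappa+s_\kappa x)$ be the standardized pdf, and let $z_0$ be its limit, the standardized exponential pdf. Put $a_\kappa=1-m_\kappa/s_\kappa$, $b_\kappa=1/s_\kappa-1$ and $\ell=2\ln N$.

Let $\eta$ be a small absolute constant, fixed in Appendix C. A scale $h\in\{\eta,\eta/2,\eta/4,\dots\}$ is *admissible* if $h\ge h_*:=\max(100w,N^{-1/3})$. With $T_n$ the Chebyshev polynomial, set

$$n=\Big\lceil\min\Big(\frac{32}h,\sqrt{\frac{2\ell}h}\Big)\Big\rceil,\qquad Q_h(x)=\frac{h^2}{4x}\Big[1-T_n\Big(1-\frac{2x}{n^2h}\Big)\Big]^2.\tag{6}$$

This is a polynomial of Jackson kernel type, with $Q_h(0)=0$ and $Q_h'(0)=1$. For admissible $h$ the minimum in (6) is at most $p/3$, so $\deg Q_h=2n-1\le p$. Finally, let

$$\Phi_h(\kappa,a,b)=\int_{-\infty}^{\ell}Q_h\big(a+(1+b)y\big)f_\kappa(y)\,dy,\qquad D_h(\kappa)=\Phi_h(\kappa,a_\kappa,b_\kappa).\tag{7}$$

We shall see that $D_h$ extends continuously to $\kappa=0$ and is strictly decreasing on $[0,\eta h]$. The estimator has four steps.

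• **MoLC step:** compute the mean $\hat\mu$, standard deviation $\hat s$ and skewness $\hat\gamma$ of the empirical distribution of the $y_i$. Let $\tilde\kappa$ minimize $|\gamma(t)-\hat\gamma|$ over $t\in[1/N,N]$.

• **Edge step:** for each admissible $h$, compute $\hat D_h=N^{-1}\sum_iQ_h\big(1+(y_i-\hat\mu)/\hat s\big)$, which is a function of $S_p$. Let $\hat\kappa_h$ minimize $|D_h(t)-\hat D_h|$ over $t\in[0,\eta h]$.

• **Selection step:** if no scale is admissible, or if $\tilde\kappa>\eta^2/2$, put $\hat\kappa=\tilde\kappa$. Otherwise put $\hat\kappa=\hat\kappa_h$ for the largest admissible $h$ with $\hat\kappa_h>\eta h/4$. If there is no such $h$, use the smallest admissible $h$.

• **Output step:** return $\hat f(y)=\hat s^{-1}z_{\hat\kappa}\big((y-\hat\mu)/\hat s\big)$.

## 3. SUPERVISED SAR CLASSIFICATION FROM LOG-CUMULANTS

Consider two equiprobable classes with pdfs $f,g\in\mathcal M_K(\kappa_0)$, and $N$ independent training pixels from each. A pixelwise classifier labels a new pixel from its amplitude. Its excess error is its error probability minus that of the Bayes rule.

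**Corollary.** Among pixelwise classifiers trained only on the first $p$ sample log-cumulants of each class, the minimax expected excess error satisfies the bounds of Theorem 1 if $K=1$, and those of Theorem 2 if $K\ge2$.

*Proof.* The excess error equals $\frac12\int|f-g|$ over the set where the classifier disagrees with the Bayes rule. For the rule that compares $\hat f$ with $\hat g$, we have $|f-g|\le|f-\hat f|+|g-\hat g|$ on that set. This gives the upper bounds.

For the lower bounds, take a hard pair and consider the two problems $(f,f^*)$ and $(f^*,f)$. Their Bayes rules are opposite, so the two excess errors of any classifier sum to $d(f,f^*)$. The two laws of the training statistics are within distance $1/2$. Hence one of the expected excess errors is at least $d(f,f^*)/4$. ∎

## 4. COMPARISON OF THE RATES

Table 1 lists the rates for the unrestricted model.

**Table 1:** Order of the minimax risk for $\kappa_0=0$.

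| Model | Number of log-cumulants | Risk |
|---|---|---|
| one GΓD | $3\le p\le\ln N$ | $N^{-1/4}p^{-3/4}$ |
| one GΓD | $\ln N\le p\le N^{1/6}\sqrt{\ln N}$ | $N^{-1/4}(\ln N)^{3/4}p^{-3/2}$ |
| one GΓD | $p\ge N^{1/6}\sqrt{\ln N}$ | $N^{-1/2}$ |
| fixed $K\ge2$ | $3\le p\le N-\sqrt N$ | $1-p/N$ |
| fixed $K\ge2$ | $p\ge N-\sqrt N$ | $N^{-1/2}$ |

For $p=3$ no scale is admissible, and our estimator is MoLC with the shape clipped to $[1/N,N]$. The consistency theorem of [1] therefore strengthens to uniform consistency of the clipped pdf estimate, at rate $N^{-1/4}$. No fixed number of further log-cumulants improves the exponent. A worst-case error $\tau$ costs order $\tau^{-4}$ training pixels, against $\tau^{-2}$ when the whole sample is used.

For fixed $\kappa_0>0$, fixed $p$ and large $N$, the risk has order $N^{-1/2}(1+\kappa_0^{-1}p^{-3/2})$. Hence order $\kappa_0^{-2/3}$ log-cumulants are necessary and sufficient to come within an absolute factor of the full-sample risk.

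The lower bounds apply to procedures that see only $S_p$. The stochastic EM algorithm of [1] is such a procedure when $K=1$. For $K\ge2$ it returns to the histogram at every iteration, so Theorem 2 does not bound its risk. The theorem shows that $o(N)$ global log-cumulants cannot replace this access to the data. We do not treat quantization or Markov random field regularization.

## 5. CONCLUSIONS

We have determined the minimax accuracy of log-cumulant estimation for the GΓD and its finite mixtures under independent sampling. On the whole GΓD family, clipped MoLC is rate-optimal among methods with a fixed number of log-cumulants, but its worst-case error is the square root of the best attainable one. Closing the gap takes order $N^{1/6}\sqrt{\ln N}$ log-cumulants for one component, and $N-O(\sqrt N)$ for any larger fixed number of components.

## APPENDIX A. AUXILIARY ESTIMATES

Let $F_\kappa$ be the distribution function of $f_\kappa$.

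**Lemma 1.** For $0<\kappa\le1$,

$$e^{-1-y}\le f_\kappa(y)\le e^{-y}\quad(y\ge0),\qquad f_\kappa(y)\le Ce^{-|y|/\kappa}\quad(y<0),\tag{8}$$

$$|f_\kappa'+f_\kappa|+|\partial_\kappa f_\kappa|\le C\kappa^{-1}e^{-|y|/(2\kappa)},\qquad|\partial_\kappa F_\kappa|\le Ce^{-|y|/(2\kappa)}.\tag{9}$$

Moreover, $d(f_\kappa,f_{\kappa+\delta})\ge c\delta$ for $0<\delta\le\kappa\le1/2$.

*Proof.* The function $\ln B_\kappa=\int_0^1\Psi(0,1+s\kappa)\,ds$ is smooth and increasing on $[0,1]$, and $1/2<B_\kappa\le1$. Put $t=y/\kappa$ and $u=B_\kappa e^{-t}f_\kappa(y)$. Then $u\le e^{-t}$ for $t\ge0$, and $u\le\exp(2|t|-e^{|t|}/2)\le Ce^{-|t|}$ for $t<0$. Now (8) follows from (4) and from $f_\kappa\le2u$ for $y<0$. Also

$$f_\kappa'+f_\kappa=u/\kappa,\qquad\partial_\kappa f_\kappa=-\big[(\ln B_\kappa)'+t/\kappa\big]u.$$

This gives the first bound in (9). Integration over $(-\infty,y]$ if $y\le0$, or over $[y,\infty)$ if $y>0$, gives the second.

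For $s\in[\kappa,2\kappa]$ and $y\in[2\kappa,3\kappa]$, the same formula gives $-\partial_sf_s(y)\ge c/\kappa$. Integrating in $s$ and $y$ proves the last claim. ∎

Define $q(\kappa)=\kappa$ for $0\le\kappa\le1$ and $q(\kappa)=2-\kappa^{-1/2}$ for $\kappa\ge1$.

**Lemma 2.** Each absolute moment of $z_\kappa$, and the integral $\int(1+|x|)|z_\kappa'|$, is bounded uniformly in $\kappa>0$. The function $\gamma$ is decreasing, and

$$d(z_\kappa,z_\lambda)\le C|q(\kappa)-q(\lambda)|,\qquad|q(\kappa)^2-q(\lambda)^2|\le C|\gamma(\kappa)-\gamma(\lambda)|.\tag{10}$$

*Proof.* For $\kappa\le1$, Lemma 1 bounds $f_\kappa$, $f_\kappa'$ and $\partial_\kappa f_\kappa$ uniformly in $L^1((1+|y|)^jdy)$, for each $j$.

For $\kappa\ge1$ we use Prentice's parameter $t=\kappa^{-1/2}$ [12]. An affine change of variable makes the pdf proportional to $e^{-H}$, where

$$H(t,x)=\frac{e^{-tx}-1+tx}{t^2}=x^2\int_0^1(1-s)e^{-stx}\,ds.$$

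For $0\le t\le1$ we have $H\ge|x|-1$, $|\partial_tH|\le|x|H$ and $\partial_xH=x-tH$. Hence $e^{-H}$ and both its first derivatives are bounded by $Ce^{-|x|/2}$.

In both ranges, the normalizing constant, the mean and the variance are therefore Lipschitz in the parameter, $\kappa$ or $t$. The normalizing constant and the variance are bounded away from zero, by (5) in the first range and by compactness in the second. Standardizing gives the uniform bounds and the first inequality in (10).

The inequality $\Psi(2,\kappa)^2<\frac23\Psi(1,\kappa)\Psi(3,\kappa)$, valid for $\kappa>0$ [13], says that $\gamma'<0$. The identity $\gamma=[2-\kappa^3\Psi(2,1+\kappa)]/s_\kappa^3$ gives $\gamma'\sim-\pi^2\kappa$ at $0$. The usual polygamma asymptotics give $\gamma'\sim-\frac12\kappa^{-3/2}$ at infinity. Thus $(q^2)'\le-C\gamma'$ for $\kappa\ne1$, which proves the second inequality. ∎

Suppose that the $y_i$ come from a single GΓD of shape $\kappa$, and have mean $\mu$ and standard deviation $s$. Put

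$$\Delta=\min\big(1,\ |\hat\mu-\mu|/s+|\hat s/s-1|+|\hat\gamma-\gamma(\kappa)|\big).$$

By Lemma 2, the first three sample moments of $(y_i-\mu)/s$ have $L^4$ errors at most $CN^{-1/2}$. The mean, standard deviation and skewness are Lipschitz functions of these moments in a neighbourhood of fixed size of their expectations. Together with Lemma 2, this gives

$$\mathbb E\Delta^4\le CN^{-2},\qquad d(\hat f,f)\le C\big(\Delta+|q(\hat\kappa)-q(\kappa)|\big).\tag{11}$$

Projecting $\kappa$ onto $[1/N,N]$ changes $q$ by at most $N^{-1/2}$. Since projection onto $[\gamma(N),\gamma(1/N)]$ is a contraction, (10) yields

$$|q(\tilde\kappa)^2-q(\kappa)^2|\le C(\Delta+N^{-1/2}).\tag{12}$$

We also need Bernstein's lemma [14]. A polynomial of degree at most $n$, bounded by $1$ on $[-1,1]$, is bounded by $e^{nu}$ on the ellipse with foci $\pm1$ and major semiaxis $\cosh u$. A point at distance $t$ from $[-1,1]$ has $\cosh u\le1+t$, so $u\le\sqrt{2t}$. After rescaling,

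$$|P(z)|\le\max_{[0,L]}|P|\cdot\exp\Big(2n\sqrt{\operatorname{dist}(z,[0,L])/L}\Big),\qquad z\in\mathbb C,\ \deg P\le n.\tag{13}$$

## APPENDIX B. PROOF OF THEOREM 1: LOWER BOUND

**Reduction.** The pdfs $f_1$ and $f_1(\cdot-t)$ have Kullback–Leibler divergence $e^t-1-t\le t^2$ for $0<t\le1$. Their distribution functions at $0$ differ by at least $ct$. By Pinsker's inequality, $t=1/(4\sqrt N)$ gives a hard pair at distance at least $cN^{-1/2}$.

Put $\kappa=\varepsilon+\kappa_0$. In view of this first pair, we may assume that $\varepsilon^2/\kappa\ge C_0N^{-1/2}$, where $C_0\ge8$ is a large constant. The other constants in this appendix do not depend on $C_0$. The assumption means $\kappa\le w^{3/2}/C_0$. Since $\varepsilon\le\kappa$ and $w\le1/3$, it implies

$$\kappa\le w/8,\qquad w\ge N^{-1/3},\qquad p\le N^{1/6}\sqrt{\ln N},\qquad N\ge C_0^4.\tag{14}$$

Let $\delta=c_0\varepsilon^2/\kappa\le\kappa$, with $c_0\le1$ a small constant. By Lemma 1 it suffices to show that $f_\kappa,f_{\kappa+\delta}$ is a hard pair. We extract from both pdfs a common part $g$, and show that the observations drawn from $g$ hide the difference between the others.

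**The smoothing density.** Let $L=\lceil\min(p,\ln N)/100\rceil$. Then

$$1\le L\le p\le1/w,\qquad p^2/L\le100/w,\qquad2^L\le2N^{1/100}.\tag{15}$$

Put $A(y)=(1-y/(2L))^L$ and $\omega(y)=y(1-y/L)$. On $[0,L]$ we have $\frac12\le-A'/A\le1$ and $\max(e^{-y},2^{-L})\le A\le e^{-y/2}$. Let $g=A^2/Z$ on $[0,L]$ and $g=0$ elsewhere, where $Z=\int_0^LA^2\in[0.4,1]$. By (8), both $f_\kappa$ and $f_{\kappa+\delta}$ are at least $g/8$.

Let $\rho=(\rho_1,\dots,\rho_p)^\top$ consist of the orthonormal polynomials of degrees $0,\dots,p-1$ for the weight $\omega g$. Put $\varphi(y)=\int_0^y\rho$. Then $\sum_i\varphi(y_i)$ is an invertible linear image of $S_p$. On $[0,L]$ define $\beta=(\omega\rho g)'/g$, and note that $\int\beta g=0$.

**Lemma 3.** For every unit vector $v\in\mathbb R^p$ and every real $y$,

$$\int(v\cdot\beta)^2g\le C/w,\qquad|\rho(y)|\le Cw^{-1}e^{|y|/w}.$$

On $[0,L]$, both $|\rho|$ and $|(\omega\rho)'|$ are at most $\Lambda:=C2^L/w$.

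*Proof.* Put $P=v\cdot\rho$, $R=PA$ and $V=\omega R$. Then $\deg R\le2p-1$ and $\int_0^L\omega R^2=Z\le1$.

The Legendre polynomials of $[0,L]$ are eigenfunctions of $u\mapsto-(\omega u')'$, with eigenvalues $j(j+1)/L$. Expanding a primitive of $R$ in this basis gives

$$\int_0^L(V')^2\le\frac{2p(2p+1)}L\int_0^L\omega R^2\le C/w.$$

The $j$th orthonormal Legendre polynomial is bounded by $\sqrt{(2j+1)/L}$, and $\deg V'\le2p$. Hence, on $[0,L]$,

$$|V'|\le(2p+1)L^{-1/2}\|V'\|_2\le C/w,\qquad|V|\le\sqrt L\,\|V'\|_2\le C/w.$$

Since $V$ vanishes at both endpoints and $\omega\ge\frac12\min(y,L-y)$, we also get $|R|\le2\max|V'|\le C/w$ there.

Now

$$P=R/A,\qquad(\omega P)'=(V'-VA'/A)/A,\qquad v\cdot\beta=(V'+VA'/A)/A.$$

The first two identities give the bounds by $\Lambda$. The third, with $\int_0^LV^2\le L\le1/w$, gives the integral bound.

It remains to bound $P$ on the real line. On $[0,L]$ we have $|P|\le Cw^{-1}e^y$. For $y<0$ we have $A\ge1$, and (13) applied to $R$ gives $|P|\le Cw^{-1}\exp(40\sqrt{|y|/w})$. For $y>L$, (13) applied to $P$ gives $|P|\le Cw^{-1}\exp(y+20\sqrt{y/w})$. As $w\le1/3$, each of these is at most $Cw^{-1}e^{|y|/w}$. Take the supremum over $v$. ∎

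**Lemma 4.** Assume (14). Let $U_1,\dots,U_m$ be independent with pdf $g$, where $N/16\le m\le N$, and let $S=\sum_i\varphi(U_i)$. For every $v\in\mathbb R^p$, the laws of $S$ and $S+v$ are at distance at most

$$C|v|(Nw)^{-1/2}+CN^{-1/10}.$$

*Proof.* By (14) and (15),

$$\frac{pL\Lambda^2}m\le CN^{\frac16+\frac23+\frac1{50}-1}(\ln N)^{3/2}\le CN^{-1/10},\qquad\frac{p\Lambda}m\le\frac C{\sqrt{Nw}}.\tag{16}$$

For the last bound, note that $p2^L(Nw)^{-1/2}\le2N^{\frac16+\frac1{100}-\frac13}\sqrt{\ln N}$.

Let $M=m^{-1}\sum_i(\omega\rho\rho^\top)(U_i)$. Orthonormality gives $\mathbb EM=I$ and $\int\omega|\rho|^2g=p$. Also $\omega|\rho|^2\le L\Lambda^2$ on $[0,L]$. Writing $\|\cdot\|_F$ for the Frobenius norm, we get

$$\mathbb E\|M-I\|_F^2\le pL\Lambda^2/m,\qquad\mathbb E|(M-I)v|^2\le L\Lambda^2|v|^2/m.\tag{17}$$

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\chi=\chi_0(\|M-I\|_F)$ and $\Xi=\chi M^{-1}$, with $\Xi=0$ where $\chi=0$. Then

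$$\mathbb E(1-\chi)\le CN^{-1/10},\qquad|\Xi v-\chi v|\le2|(M-I)v|.$$

Let $\partial_i$ denote differentiation in $U_i$. Since $(\omega\rho\rho^\top)'=(\omega\rho)'\rho^\top+\rho(\omega\rho)'^\top-\omega'\rho\rho^\top$ and $|\omega'|\le1$, we have

$$|\partial_i\Xi\,v|\le C\|\partial_iM\|_F|v|\le C\Lambda|\rho(U_i)||v|/m.\tag{18}$$

Consider the vector field $X_i=m^{-1}(\omega\rho)(U_i)\cdot\Xi v$ on $[0,L]^m$. It satisfies $\sum_iX_i\,\partial_iS=M\Xi v=\chi v$, and $X_i$ vanishes when $U_i\in\{0,L\}$. For any smooth $\Theta:\mathbb R^p\to[0,1]$, integration by parts gives

$$\mathbb E\big[\chi\,v\cdot\nabla\Theta(S+tv)\big]=-\mathbb E\big[\Theta(S+tv)(J_1+J_2)\big],$$

where

$$J_1=\frac1m\sum_i\beta(U_i)\cdot\Xi v,\qquad J_2=\frac1m\sum_i(\omega\rho)(U_i)\cdot\partial_i\Xi\,v.$$

By Lemma 3, the vector $m^{-1}\sum_i\beta(U_i)$ is centred and has covariance at most $C(mw)^{-1}I$. Split $\Xi v$ as $\chi v+(\Xi v-\chi v)$. The Cauchy–Schwarz inequality and (17) give

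$$\mathbb E|J_1|\le C|v|(mw)^{-1/2}\Big(1+\sqrt{pL\Lambda^2/m}\Big).$$

By (18), $\mathbb E|J_2|\le Cp\Lambda|v|/m$. By (16), both expectations are at most $C|v|(Nw)^{-1/2}$.

Integration over $t\in[0,1]$ now bounds $|\mathbb E\,\chi[\Theta(S+v)-\Theta(S)]|$ by $C|v|(Nw)^{-1/2}$. Removing $\chi$ costs at most $CN^{-1/10}$. Take the supremum over $\Theta$. ∎

**Coupling.** Write $f_\kappa=\frac18g+\frac78\bar f$ and $f_{\kappa+\delta}=\frac18g+\frac78\bar f^*$. Generate the two samples together, independently for each index. With probability $1/8$, give both samples the same value drawn from $g$. Otherwise draw a pair $(Y,Y^*)$ from the quantile coupling of $\bar f$ and $\bar f^*$.

In this coupling, a point $y$ lies between $Y$ and $Y^*$ with probability $\frac87|F_\kappa(y)-F_{\kappa+\delta}(y)|$. By (9), Lemma 3 and $\kappa\le w/8$,

$$\mathbb E|\varphi(Y)-\varphi(Y^*)|\le\frac{C\delta}w\int e^{|y|/w-|y|/(4\kappa)}\,dy\le\frac{C\delta\kappa}w.$$

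The two vectors $\sum_i\varphi(y_i)$ therefore differ by a vector $v$ with $\mathbb E|v|\le CN\delta\kappa/w$.

The number $m$ of values drawn from $g$ is at least $N/16$, except with probability at most $C/N$. Condition on which indices were drawn from $g$ and on all the pairs $(Y,Y^*)$. This fixes $m$ and $v$, and leaves the common values independent with pdf $g$. By Lemma 4, the two laws of $S_p$ are at distance at most

$$C\sqrt N\,\delta\kappa\,w^{-3/2}+CN^{-1/10}=Cc_0+CN^{-1/10}.$$

This is at most $1/4$ when $c_0$ is small and $C_0$ is large. The lower bound follows. ∎

## APPENDIX C. PROOF OF THEOREM 1: UPPER BOUND

By (11) it suffices to bound $\mathbb E|q(\hat\kappa)-q(\kappa)|$. The estimate $\hat\kappa$ is invariant under shifts and positive rescalings of the $y_i$, so we assume that they have pdf $f_\kappa$.

Call an admissible scale $h$ *valid* if $\kappa\le\eta h$. In Steps 1–3 we fix a valid scale and drop the index $h$ from $Q_h$, $\Phi_h$ and $D_h$. We take $\eta\le1/8$. The constants in Steps 1 and 2 do not depend on $\eta$.

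**Step 1: bounds on the polynomial.** Let $x\le2\ell$ be real, and let $z$ be complex with $|z-x|\le h$. If $x>n^2h$, then (6) forces $nh\ge32$, and so $\sqrt{x/h}\le x/(nh)\le x/32$. Applying (13) on $[0,n^2h]$, we obtain in all cases

$$\big|1-T_n\big(1-2z/(n^2h)\big)\big|^2\le C\exp\big(4\sqrt{x_-/h}+x_+/8\big)\le C\exp(x_-/h+x_+/8),$$

where $x_\pm=\max(\pm x,0)$. If $|x|\ge2h$, then $|z|\ge(|x|+h)/3$. If $|x|<2h$, then (13) and the maximum principle on $|z|\le3h$ give $|Q(z)|\le Ch$. By Cauchy's estimates,

$$|Q^{(k)}(x)|\le Ch^{1-k}(1+|x|/h)^{-1}\exp(x_-/h+x_+/8),\qquad k=0,1,2.$$

From now on let $x=a+(1+b)y$, with $|a|,|b|\le h$ and $y\le\ell$. Then $x\le2\ell$, and

$$|Q^{(k)}(x)|\le Ch^{1-k}W(y),\qquad W(y)=(1+|y|/h)^{-1}\exp(2y_-/h+y_+/4).\tag{19}$$

Taylor's formula at $0$ also gives

$$|Q(x)|\le C|x|e^{2|y|/h},\qquad|Q(x)-x|\le Ch^{-1}x^2e^{2|y|/h}.\tag{20}$$

Since $\kappa\le h/8$, we have, using (8),

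$$\int(1+y^2)W^2f_\kappa\le Ch,\qquad e^{2|y|/h}e^{-|y|/(2\kappa)}\le e^{-|y|/(4\kappa)}.\tag{21}$$

**Step 2: the calibration function.** The derivatives $\partial_a\Phi$ and $\partial_b\Phi$ equal $\int_{-\infty}^\ell y^kQ'(x)f_\kappa\,dy$ with $k=0$ and $k=1$. By integration by parts, $(1+b)$ times this integral equals

$$\big[y^kQ(x)f_\kappa\big]_{y=\ell}-\int_{-\infty}^\ell Q(x)(k-y^k)f_\kappa\,dy-\int_{-\infty}^\ell Q(x)y^k(f_\kappa'+f_\kappa)\,dy.$$

The first term is $O(h^2)$ by (8) and (19). The second is $O(h^{3/2})$ by (19), (21) and the Cauchy–Schwarz inequality. The third is $O(|a|+\kappa)$ by (9), (20) and (21). Hence

$$|\partial_a\Phi|+|\partial_b\Phi|\le C(h^{3/2}+|a|+\kappa).\tag{22}$$

By (5), $\partial_\kappa m_\kappa=-\kappa\Psi(1,1+\kappa)$, the functions $a_\kappa,b_\kappa$ are $O(\kappa^2)$, and their derivatives are $O(\kappa)$. In particular $|a_\kappa|,|b_\kappa|\le h/2$ for small $\eta$.

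In the integral for $\partial_\kappa\Phi$ at $(a_\kappa,b_\kappa)$, replace $Q(x)$ by $x$ and extend the range to $\mathbb R$. By (9), (20) and (21), the error is $O(\kappa^2/h)$. The resulting integral is $\int x\,\partial_\kappa f_\kappa\,dy=(1+b_\kappa)\partial_\kappa m_\kappa$. With (22), the chain rule gives

$$D'(\kappa)=-\kappa\big[\pi^2/6+O(\kappa/h+h)\big]=-\kappa\big[\pi^2/6+O(\eta)\big].$$

Fix $\eta$ so small that $-2\kappa\le D'(\kappa)\le-\kappa$. Then $D$ extends continuously to $0$, and

$$|D(\kappa)-D(\lambda)|\ge\tfrac12|\kappa^2-\lambda^2|,\qquad\kappa,\lambda\in[0,\eta h].\tag{23}$$

**Step 3: the error at one scale.** Put

$$G(a,b)=\frac1N\sum_iQ\big(a+(1+b)y_i\big)\mathbf 1\{y_i\le\ell\}-\Phi(\kappa,a,b).$$

Apply the fundamental theorem of calculus in each variable. It shows that the supremum of $G^2$ on $[-h,h]^2$ is at most a constant times the average, over this square, of

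$$G^2+h^2(\partial_aG)^2+h^2(\partial_bG)^2+h^4(\partial_a\partial_bG)^2.$$

By (19) and (21), each term has expectation at most $Ch^3/N$. Together with (11), this shows that

$$\zeta_h=N^{1/2}h^{-3/2}\sup|G|+1+N\Delta^2\quad\text{satisfies}\quad\mathbb E\zeta_h^2\le C.$$

Let $\Omega$ be the event that $\max_iy_i\le\ell$ and $\Delta\le c_1N^{-1/3}$, with $c_1$ a small constant. By (8) and (11), $\mathbb P(\Omega^c)\le CN^{-2/3}$.

On $\Omega$, the numbers $\hat a=1-\hat\mu/\hat s$ and $\hat b=1/\hat s-1$ are within $C\Delta\le h/2$ of $a_\kappa$ and $b_\kappa$. Also $\hat D_h=G(\hat a,\hat b)+\Phi(\kappa,\hat a,\hat b)$. By (22), (23) and the definition of $\hat\kappa_h$,

$$|\hat\kappa_h^2-\kappa^2|\le4|\hat D_h-D(\kappa)|\le C\big[\sup|G|+\Delta(h^{3/2}+\kappa+\Delta)\big].$$

Since $h^{3/2}\ge N^{-1/2}$, we conclude that on $\Omega$, for every valid $h$,

$$|\hat\kappa_h^2-\kappa^2|\le C\big[h^{3/2}N^{-1/2}\zeta_h+\kappa\Delta\big].\tag{24}$$

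**Step 4: selection of the scale.** We use the inequality $|s-t|\le\min(\sqrt e,e/t)$, where $s\ge0$, $t>0$ and $e=|s^2-t^2|$.

Suppose first that no scale is admissible. Then either $N<\eta^{-3}$, and the claim is trivial, or $w>\eta/100$, and $\varepsilon\asymp N^{-1/4}$. In the latter case, (12) and $q(\kappa)\ge\kappa_0$ give

$$\mathbb E|q(\tilde\kappa)-q(\kappa)|\le C\min\big(\varepsilon,\varepsilon^2/q(\kappa)\big)\le C\varepsilon^2/(\varepsilon+\kappa_0).$$

Now suppose that $\eta$ is admissible. By (12), the event $\tilde\kappa>\eta^2/2$ contributes at most $CN^{-1/2}$ to the risk. If $\kappa>\eta^2$, its complement has probability at most $C/N$ by (11) and (12), and we are done.

Let therefore $\kappa\le\eta^2$, so that the scale $\eta$ is valid, and consider the event $\tilde\kappa\le\eta^2/2$. Here $q(\hat\kappa)-q(\kappa)=\hat\kappa-\kappa$. We may restrict to $\Omega$. There are three cases.

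*(a) The selected scale is not valid.* The smallest valid scale $h$, which is not random, then satisfies $\kappa>\eta h/2$ and $\hat\kappa_h\le\eta h/4$. By (24), either $\zeta_h\ge c\sqrt{Nh}$ or $\Delta\ge ch$. This has probability at most $C/(Nh)+C/(N^2h^4)\le CN^{-2/3}$.

*(b) The selected scale $h$ is valid and $\hat\kappa_h>\eta h/4$.* Dividing (24) by $\hat\kappa_h+\kappa$ gives

$$|\hat\kappa-\kappa|\le C\Delta+CN^{-1/2}\sum_{h'\text{ valid}}\sqrt{h'}\,\zeta_{h'}.$$

The scales decrease geometrically, so the right side has expectation at most $CN^{-1/2}$.

*(c) The selected scale $h$ is valid and is the smallest admissible one.* Then $h<2h_*$. Let $X=Ch^{3/2}N^{-1/2}\zeta_h$ be the first term of (24). Treating separately the case $\hat\kappa+\kappa\le\sqrt X$, we get

$$|\hat\kappa-\kappa|\le\min(\sqrt X,X/\kappa)+C\Delta.$$

If $h_*=N^{-1/3}$, then $\mathbb EX\le C/N$. If $h_*=100w$, then $\mathbb EX\le C\varepsilon^2$. In both cases the contribution to the risk is at most $C[N^{-1/2}+\min(\varepsilon,\varepsilon^2/\kappa)]$.

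Since $\min(\varepsilon,\varepsilon^2/\kappa)\le2\varepsilon^2/(\varepsilon+\kappa_0)$, Theorem 1 is proved. ∎

## APPENDIX D. PROOF OF THEOREM 2

**Lower bound.** The first pair of Appendix B gives the term $N^{-1/2}$. Let $p<N$ and $\alpha=(N-p)/(8N)$. For $t>0$ and $j\in\{0,1\}$, consider

$$f^{(j)}(y)=(1-\alpha)f_1(y)+\alpha t^{-1}f_1(y/t-j).$$

All components have shape $1$, so both mixtures lie in $\mathcal M_2(\kappa_0)$. Their distance is $\alpha\,d(f_1,f_1(\cdot-1))=c\alpha$, whatever the value of $t$.

By Markov's inequality, at least $p$ observations come from the first component with probability at least $7/8$. Condition on any labelling with this property. The map from $p$ points to their first $p$ power sums has a Jacobian proportional to the Vandermonde determinant, which is nonzero almost everywhere. The contribution of the first component to $S_p$ therefore has a density on $\mathbb R^p$, and this density does not depend on $t$ or $j$.

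The contribution of the second component is independent of it, and tends to zero in probability as $t\to0$. Translation is continuous in $L^1$, so both conditional laws of $S_p$ converge in total variation to the same law. There are finitely many labellings. Hence $f^{(0)},f^{(1)}$ is a hard pair for small $t$.

**Upper bound.** We begin with a sign-change argument of the classical Chebyshev–Markov type. Suppose that $y,y^*\in\mathbb R^N$ have the same first $p$ power sums, and put

$$E(x)=\#\{i:y_i\le x\}-\#\{i:y_i^*\le x\}.$$

This function is integer-valued and compactly supported, and its variation is at most $2N$. Moreover, $\int x^jE(x)\,dx=0$ for $0\le j<p$.

If $E\not\equiv0$, it changes sign at least $p$ times, since otherwise a polynomial of degree less than $p$ would have a positive integral against it. Each of the resulting blocks of constant sign, of which there are at least $p+1$, contributes at least twice its height to the variation. Thus $2(\max|E|+p)\le2N$. In all cases, $\max|E|\le(N-p)_+$.

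Given $S_p$, let $y^*$ be the lexicographically smallest point of the compact set of vectors with these power sums. Let $F^*$ be its empirical distribution function, and let $F$ be the true distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\mathbb E\|F^*-F\|_\infty\le CN^{-1/2}+(1-p/N)_+.$$

We finish with the standard minimum distance method [15]. Fix a sequence that is dense in $\mathcal M_K(0)$ for the distance $d$. Let $\hat f$ be its first element whose distribution function $\hat F$ minimizes $\|\hat F-F^*\|_\infty$ to within $1/N$. Then $\|\hat F-F\|_\infty\le2\|F^*-F\|_\infty+1/N$.

The difference $\hat f-f$ has the form $\sum_{i\le2K}c_i\exp(-u_iy-v_ie^{-\nu_iy})$. By the o-minimality of the real exponential field [16], a subset of the line defined by a fixed formula in polynomials and exponentials is a union of boundedly many intervals, uniformly in the parameters. So $\{\hat f>f\}$ is a union of at most $n_K$ intervals, where $n_K$ depends only on $K$. Hence $d(\hat f,f)\le2n_K\|\hat F-F\|_\infty$, which completes the proof. ∎

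## 6. REFERENCES

[1] V. A. Krylov and J. Zerubia, "Generalized gamma mixtures for supervised SAR image classification," in *Proceedings of GraphiCon*, 2010.

[2] J.-M. Nicolas, "Introduction aux statistiques de deuxième espèce: applications des logs-moments et des logs-cumulants à l'analyse des lois d'images radar," *Traitement du Signal*, vol. 19, pp. 139–167, 2002.

[3] H.-C. Li, W. Hong, and Y.-R. Wu, "Generalized Gamma distribution with MoLC estimation for statistical modeling of SAR images," in *Proceedings of APSAR*, 2007, pp. 525–528.

[4] E. W. Stacy and G. A. Mihram, "Parameter estimation for a generalized gamma distribution," *Technometrics*, vol. 7, pp. 349–358, 1965.

[5] V. A. Krylov, G. Moser, S. B. Serpico, and J. Zerubia, "On the method of logarithmic cumulants for parametric probability density function estimation," *IEEE Trans. Image Process.*, vol. 22, no. 10, pp. 3791–3806, 2013.

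[6] H. Abbaszadehpeivasti and H. Frenk, "On the method of moments approach applied to a (generalized) gamma population," *Commun. Statist. Theory Methods*, vol. 52, no. 11, pp. 3685–3708, 2023.

[7] H.-C. Li, V. A. Krylov, P.-Z. Fan, J. Zerubia, and W. J. Emery, "Unsupervised learning of generalized gamma mixture model with application in statistical modeling of high-resolution SAR images," *IEEE Trans. Geosci. Remote Sens.*, vol. 54, no. 4, pp. 2153–2170, 2016.

[8] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, pp. 1981–2007, 2020.

[9] Do Ngoc Tuan and Dao Quang Hiep, "Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures," arXiv:2611.36890, 2026.

[10] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, pp. 2442–2485, 2016.

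[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[12] R. L. Prentice, "A log gamma model and its maximum likelihood estimation," *Biometrika*, vol. 61, pp. 539–544, 1974.

[13] H. Alzer and J. Wells, "Inequalities for the polygamma functions," *SIAM J. Math. Anal.*, vol. 29, pp. 1459–1466, 1998.

[14] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin, 1993.

[15] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York, 2001.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.
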